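\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Duality in Gradient-based Competitive Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitive layer can store its prototypes as weights, or compute them as
outputs from the transposed data matrix. Cirrincione, Barbiero, Ciravegna and
Randazzo showed that, on uncorrelated data with unit variance, these two layers
are equivalent both as architectures and as dynamical systems. The first half
of their argument is brief. The second solves the two averaged gradient flows
and matches their modes through a singular value decomposition. This paper
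obtains both halves from one line of matrix algebra, without solving either
flow. The proof applies to any prototype-based loss and to the actual iterates
of gradient descent. Their theorems on the gradient flows for general data also
receive a short proof, with no normal equations and no assumption on the rank.
\end{abstract}

\section{Prototypes as weights and as outputs}

Prototype-based clustering summarizes a dataset by a few points of the feature
space. In k-means \cite{macqueen} these points are centroids, and in a
competitive network \cite{rumelhart} they are the weight vectors of the
neurons. A prototype can also be stored through its coefficients as a linear
combination of the samples. This is the principle of relational and kernel
clustering \cite{hathaway,rossi}; gradient training in this representation is
studied by Hammer et al.\ \cite{hammer}.

The dual competitive layer of Barbiero et al.\ \cite{topological} and
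Cirrincione et al.\ \cite{source} learns such coefficients as the weights of a
linear layer fed with the transposed data. The main result of \cite{source} is
the equivalence of this layer with the ordinary, or base, competitive layer. It
has an architectural part (Theorem 2.1 there, also in \cite{topological}) and a
dynamical part (Theorem 3.2 there). Theorems 3.1, 3.4 and 3.5 of \cite{source}
describe how the two gradient flows differ on general data. The work was later
published as \cite{journal}, and its results are recalled by citation in the
deep extension \cite{ddcl}. All numbering and comparisons below refer to the
arXiv text \cite{source}.

The tool used here is standard: a linear change of parameters acts on gradient
descent as a preconditioner. See \cite{kristiadi} for the general picture and
\cite[Proposition 2]{brownian} for the invertible case. Closest to the present
setting, Wadia et al.\ \cite{wadia} show that the training of a dense first
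layer sees its inputs only through their Gram matrix, and examine the effect of
whitening. No novelty is claimed for this tool, and the instance needed is
derived below.

The contribution of this paper is to use it to replace the dynamical argument
of \cite{source}. That argument averages the two learning rules, finds the dual
equilibrium from normal equations in two rank regimes, integrates both flows,
and compares the solutions by a singular value decomposition. None of these
steps is needed for the equivalence. The architectural part alone already has a
three-line proof, and its algebra is not improved here. The gain is that the
same multiplication, applied to an \emph{increment} of the weights, proves the
whole equivalence.

\section{Duality of competitive layers}

\subsection{Base and dual networks}

Let $X=[x_1\ \cdots\ x_n]\in\mathbb{R}^{d\times n}$ be the data matrix, and let
$R(\cdot)$ denote the column space. The $k$ prototypes are the rows of a matrix
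$P\in\mathbb{R}^{k\times d}$. The data being fixed, a prototype-based loss is a
real function $\mathcal{L}(P)$. In the base layer, $P$ is the weight matrix
$W_1$. The dual layer has input $X^T$ and weights
$W_2\in\mathbb{R}^{k\times n}$, and $P$ is its output
\[
  Y_2=W_2X^T .
\]

Write $D=\nabla\mathcal{L}$. Gradient descent with learning rate $\epsilon>0$
performs the updates
\begin{equation}\label{eq:steps}
  W_1\leftarrow W_1-\epsilon D(W_1),
  \qquad
  W_2\leftarrow W_2-\epsilon D(Y_2)X .
\end{equation}
The second is the chain rule: a change $H$ of $W_2$ changes $Y_2$ by $HX^T$, and
$\langle D,HX^T\rangle=\langle DX,H\rangle$ in the Frobenius inner product. The
gradient flows are $\dot W_1=-D(W_1)$ and $\dot W_2=-D(Y_2)X$. Where
$\mathcal{L}$ is not differentiable, as at a tie between winners, $D$ is
whichever value is backpropagated, with the same convention for both layers.

\subsection{Equivalence of the two layers}

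The first assumption of \cite{source}, the transposed input, is part of the
definition above. The second, uncorrelated data with unit variance, is
expressed there as $XX^T=I_d$.

\begin{theorem}[Architectural and dynamical duality]\label{thm:main}
Let $XX^T=I_d$. For every prototype-based loss:
\begin{enumerate}
  \item the two layers represent the same prototype matrices, and so have the
  same loss values and the same optimal prototypes;
  \item their prototypes obey the same law, in discrete and in continuous time;
  in particular, if $W_1=Y_2$ initially, then $W_1=Y_2$ after every step;
  \item the base weight vectors move in $R(X)$, and the displacements of the
  dual weight vectors lie in $R(X^T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $\Delta\in\mathbb{R}^{k\times d}$,
\begin{equation}\label{eq:key}
  \boxed{\,(W_2+\Delta X)X^T=Y_2+\Delta .\,}
\end{equation}
Since $\Delta$ is arbitrary, the dual layer can output any prototype matrix,
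which is claim 1. For $\Delta=-\epsilon D(Y_2)$, the left side is the output
after a dual step and the right side is a base step from $Y_2$. Differentiating
in $\epsilon$ gives $\dot Y_2=-D(Y_2)$ for the flow. This is claim 2. Finally,
$R(X)=\mathbb{R}^d$ and the rows of $\Delta X$ lie in $R(X^T)$, which is
claim 3.
\end{proof}

Claim 1 is Theorem 2.1 of \cite{source}. Claims 2 and 3 give its Theorem 3.2:
the averaged flows considered there are the gradient flows of the particular
loss $\frac12\sum_j\|p_j-\mu_j\|^2$, where the $p_j$ are the prototypes and the
$\mu_j$ are fixed centroids. By claim 3, a dual weight vector stays in $R(X^T)$
up to its initial component in $\ker X$, which never changes and does not
affect the output. These constant components are the ``centers'' that
\cite{source} sets aside in deriving its theorem.

If unit variance is normalized as $XX^T=nI_d$, replace $\Delta X$ by
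$\Delta X/n$ in Eq.~\ref{eq:key} and divide the dual learning rate by $n$.

\subsection{Clustering losses and the span of the data}

The equality $XX^T=I_d$ forces $d\le n$. Elsewhere in \cite{source} the
assumption is also read as $X^TX=I_n$ or, for $d>n$, as saying that the nonzero
singular values of $X$ equal one. Each reading implies $XX^TX=X$, and the same
proof covers them all.

\begin{corollary}[Duality on the span]\label{cor:span}
Let $XX^TX=X$, and suppose that the rows of $D(P)$ lie in $R(X)$ whenever those
of $P$ do. Then Theorem~\ref{thm:main} holds for prototypes in $R(X)$.
\end{corollary}

\begin{proof}
The matrices with rows in $R(X)$ are those of the form $\Delta=AX^T$. They
include all dual outputs and the gradients at these outputs. They satisfy
$\Delta XX^T=A(XX^TX)^T=\Delta$, so Eq.~\ref{eq:key} holds for them and the
preceding proof applies.
\end{proof}

The condition on $D$ holds for any loss differentiated through the distances
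$\|p_j-x_i\|$ and $\|p_j-p_l\|$, because each row of its gradient is a linear
combination of the vectors $p_j-x_i$ and $p_j-p_l$. This includes the loss of
\cite{source}, with its edge penalty. The basic example is the quantization
error
\begin{equation}\label{eq:Q}
  \mathcal{Q}=\frac12\sum_{i=1}^n\min_j\|x_i-p_j\|^2,
  \qquad
  \nabla_{p_j}\mathcal{Q}=\sum_{i\in V_j}(p_j-x_i),
\end{equation}
where $V_j$ indexes the Voronoi set of $p_j$. The restriction to $R(X)$ is
unavoidable, since no dual layer can leave that space. It does not change the
minimum of $\mathcal{Q}$, since projecting a prototype orthogonally onto $R(X)$
cannot increase its distance to a sample.

The hypothesis $XX^TX=X$ cannot be weakened. Take $\mathcal{Q}$ with $k=1$, and
let $\mu$ be the sample mean. From a prototype $p\in R(X)$, the base layer moves
by $\epsilon n(\mu-p)$ and the dual output moves by $\epsilon nXX^T(\mu-p)$.
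These agree for all such $p$ only if $XX^T$ is the identity on $R(X)$.

\section{Analysis of the gradient flows}

No assumption is now made on $X$; let $r=\rank X$ and $G=X^TX$. As in
\cite{source}, the loss is $\mathcal{Q}$, and the gradient for one prototype is
averaged over a fixed nonempty Voronoi set $V$ with centroid $\mu$. With $e_i$
the standard basis of $\mathbb{R}^n$,
\begin{equation}\label{eq:a}
  \mu=Xa,\qquad a=\frac1{|V|}\sum_{i\in V}e_i .
\end{equation}
This is the usual representation of a centroid in relational clustering
\cite{hathaway,rossi}. It exhibits an equilibrium $a$ of the dual layer, so
there is no linear system to solve and no need to separate $d>n$ from $d\le n$.

\subsection{Flow of the base layer}

By Eq.~\ref{eq:Q}, the base prototype obeys $\dot p=\mu-p$. Since $\mu\in R(X)$,
\begin{equation}\label{eq:base}
  p(t)=\mu+e^{-t}\big(p(0)-\mu\big),
  \qquad
  \dist\big(p(t),R(X)\big)=e^{-t}\dist\big(p(0),R(X)\big).
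\end{equation}

\subsection{Flow of the dual layer}

Let $\Omega\in\mathbb{R}^n$ be the weight vector of the dual neuron and
$y=X\Omega$ its prototype. The chain rule and Eq.~\ref{eq:a} give
\begin{equation}\label{eq:dual}
  \dot\Omega=X^T(\mu-y)=G(a-\Omega),
  \qquad
  \dot y=XX^T(\mu-y).
\end{equation}
Choose an orthonormal eigenbasis $v_1,\dots,v_n$ of $G$, with eigenvalues
$\sigma_i^2=\|Xv_i\|^2$ in decreasing order. The first $r$ vectors span
$R(X^T)$ and the others span $\ker X$. With $c_i=v_i^T(\Omega(0)-a)$,
\begin{equation}\label{eq:modes}
  \Omega(t)=a+\sum_{i=1}^n c_ie^{-\sigma_i^2t}v_i,
  \qquad
  y(t)=\mu+\sum_{i=1}^r c_ie^{-\sigma_i^2t}Xv_i .
\end{equation}
For $i\le r$, the $Xv_i$ are orthogonal eigenvectors of $XX^T$ with eigenvalues
$\sigma_i^2$. In the terminology of \cite{source}, the $\sigma_i^2$ are the data
variances along the principal axes. The component of $\Omega(t)$ in $\ker X$ is
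constant. Its component in $R(X^T)$ tends to that of $a$, which is
$X^+Xa=X^+\mu$, where $X^+$ is the pseudoinverse.

\subsection{Comparison of the dynamics}

Eqs.~\ref{eq:base}--\ref{eq:modes} establish the following statement.

\begin{theorem}[Gradient flows for arbitrary data]\label{thm:flows}
For every $X$ and all initial weights, both prototypes converge to
$\mu\in R(X)$. Moreover:
\begin{enumerate}
  \item the dual weights move along the principal axes $v_1,\dots,v_r$ of $G$,
  with time constants $1/\sigma_i^2$, and converge to the least squares solution
  $X^+\mu$ plus their initial component in $\ker X$;
  \item the base prototype moves in $\mathbb{R}^d$ and its distance from the
  $r$-dimensional space $R(X)$ decays as $e^{-t}$, whereas the dual prototype
  always lies in $R(X)$; the dual weights follow an equation in $\mathbb{R}^n$
  that involves only $G$ and $a$, and not $d$;
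  \item if $r=d$, then $R(X)$ is the whole feature space, and the two prototype
  flows differ only in their rates along the principal axes, which are $1$ for
  the base layer and $\sigma_i^2$ for the dual layer.
\end{enumerate}
\end{theorem}

Claim 1 contains Theorem 3.1 of \cite{source}. Under the assumption
$r=\min\{d,n\}$ made there, claim 2 with $d>n$ and claim 3 with $d\le n$ are the
two parts of its fundamental theorem on gradient flows (Theorems 3.4 and 3.5).

\subsection{Moving Voronoi sets}

The absence of $d$ from the dual dynamics does not depend on fixing the Voronoi
sets. Since $x_i=Xe_i$, the distances and the exact update of neuron $j$ for the
loss $\mathcal{Q}$ are
\[
  \|x_i-y_j\|^2=(e_i-\Omega_j)^TG(e_i-\Omega_j),
  \qquad
  \Omega_j\leftarrow\Omega_j+\epsilon\,G\sum_{i\in V_j}(e_i-\Omega_j).
\]
The first formula, which is the familiar kernel expression for distances
\cite{rossi,source}, determines the sets $V_j$ once a tie rule is fixed. By
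induction, the whole sequence of dual weights depends on the data only through
$G$. This says nothing about clustering accuracy as $d$ grows, because adding
features generally changes $G$.

\section{Conclusion}

On whitened data, adding $\Delta X$ to the dual weights adds $\Delta$ to the
prototypes. An arbitrary $\Delta$ gives the equivalence of the architectures,
and a gradient step gives the equivalence of the dynamics, for any loss and
without averaging. On general data, writing the centroid as a combination of the
samples reduces the remaining flow theorems to one linear equation. As in the
theory of \cite{source}, the results concern a single linear layer trained by
plain gradient descent or its flow; deep dual networks and adaptive optimizers
are outside their scope.

\end{document}
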